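# Entropy Alone Can Explore Efficiently in Convex Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft Q-learning and soft actor-critic explore only through the randomness of an entropy-regularized policy. With general function approximation, existing guarantees for such exploration either assume that the relevant states are easy to reach, or are exponential in the horizon $H$ or the inverse temperature $1/\alpha$. We remove both restrictions for convex control problems, which have convex costs, random affine dynamics and arbitrary exogenous contexts. We prove that any convex critic with a small Bellman residual along its own Boltzmann policy is globally near-optimal. For a finite model class $\mathcal M$, Boltzmann exploration then has regularized regret $O(H^4\log|\mathcal M|/\alpha^2)$, independently of the number of episodes $T$ and of the state and action dimensions. No optimism, coverage condition or bound on the eluder dimension is needed. A lower bound shows that this is minimax optimal up to a factor $H^4\log(1/\alpha)$. Tuning $\alpha$ gives unregularized regret $\widetilde O(H^2(dT)^{2/3}\log^{1/3}|\mathcal M|)$ against all policies, where $d$ is the action dimension. We extend this last guarantee to Gaussian actors.

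## 1 Introduction

Widely used algorithms for continuous control have no explicit exploration mechanism. Soft Q-learning (Haarnoja et al., 2017) samples actions from the Boltzmann distribution of a critic. Soft actor-critic (Haarnoja et al., 2018) samples from a Gaussian fitted to that distribution. Neither asks where the critic is uncertain.

Theory gives reasons to distrust this. Natural temperature schedules are suboptimal with two arms (Cesa-Bianchi et al., 2017), and passive sampling from a regularized policy can take $e^{\Omega(1/\alpha)}$ episodes (Xie et al., 2024). Fast rates for regularized reinforcement learning (RL) therefore use optimism, with finitely many states (Tiapkin et al., 2023) or a bounded eluder dimension (Zhao et al., 2025). Wu et al. (2025) drop optimism for $H=1$, at a cost exponential in $1/\alpha$.

Dann et al. (2022) ask on which tasks such myopic exploration succeeds. Their examples have finitely many actions and conditions such as dense rewards or transitions that barely depend on the action. In continuous control, action noise is known to suffice for the linear-quadratic regulator (Simchowitz and Foster, 2020), because it identifies the whole system. That argument does not extend to general costs, which data from one region cannot determine elsewhere.

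**An open problem.** To our knowledge, the following question has remained open.

> *Is there a general class of continuous control problems in which entropy alone explores efficiently, with general function approximation and without any coverage assumption?*

| Work | Exploration | Setting | Regret |
|---|---|---|---|
| Zhao et al. (2025) | Optimism | Eluder dimension $d_E$ | Regularized, $d_E/\alpha$ |
| Wu et al. (2025) | Entropy | $H=1$, eluder dimension $d_E$ | Regularized, $d_E\,e^{O(1/\alpha)}$ |
| Simchowitz and Foster (2020) | Action noise | Linear-quadratic | $\sqrt T$, polynomial in all dimensions |
| Foster et al. (2021) | Minimax design | $H=1$, convex | $\mathrm{poly}(d)\sqrt T$ |
| **Theorem 2** | Entropy | Convex control | Regularized, $1/\alpha^2$ |
| **Theorem 4** | Any | Convex control | Regularized, $\Omega(1/\alpha^2)$ |
| **Theorems 2 and 3** | Entropy | Convex control | $\mathrm{poly}(d)\,T^{2/3}$ |

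*Table 1. Logarithmic factors and polynomial factors in $H$ are omitted. In convex control, $d_E$ can be exponential in $d$.*

### 1.1 This paper

We answer the question positively for convex control, the standard model of multistage stochastic programming (Pereira and Pinto, 1991). It includes inventory control with backlogging and linear systems with multiplicative noise.

Our main result, Theorem 1, bounds the global suboptimality of a Boltzmann policy by its critic's squared Bellman residual along that same policy. This holds even when the policy reaches the optimal region with exponentially small probability. The proof places a movable floor under the critic and shows that the gain from lowering the floor is concave in its depth.

Theorem 2 turns this into regret bounds for a model-based critic and for least squares on a replay buffer. Theorem 3 treats Gaussian actors. Section 5 shows that the rate $1/\alpha^2$ is optimal, and that convexity in the state and action separately is not enough.

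**Notation.** We write $u_+=\max\{u,0\}$ and $D_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The symbol $\widetilde O$ hides factors polylogarithmic in $d,H,T$. All functions are assumed measurable.

## 2 Problem setting

**Markov decision processes.** There are $T$ episodes of $H$ steps, with arbitrary initial states $s_1^{(t)}$. Actions lie in a convex body $\mathcal A\subset\mathbb R^d$. After playing $a_h$ in state $s_h$, the learner observes $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ and a noisy cost $\ell_h$. The mean cost is $c_h(s_h,a_h)\in[0,1]$, and the noise is conditionally $1$-sub-Gaussian. Both $c$ and $P$ are unknown.

**Definition 1 (Convex Control Problem).** A state is a pair $s=(x,y)$. The context $x$ lies in an arbitrary set, and $y$ lies in a convex set of any finite dimension. For each $h$ and $x$:

1. The cost $c_h(x,y,a)$ is jointly convex in $(y,a)$.
2. The next state is $(x',\Phi(y,a))$, where $\Phi$ is a random affine map and the law of $(x',\Phi)$ depends only on $(h,x)$.

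The map $\Phi$ is not observed. We call a function *convex* if it is jointly convex in all arguments other than $x$. The only property of the dynamics that we use is that, for bounded $U$ with an extra real argument $\theta$,

$$U(s,\theta)\text{ is convex}\quad\Longrightarrow\quad(P_hU)(s,a,\theta)\text{ is convex}.\tag{1}$$

The proofs also cover monotone systems such as the queue $y'=(y+w-a)_+$ with random arrivals $w$. There, each coordinate of $\Phi$ is convex and nondecreasing in $y$, and "convex" is read throughout as "convex and nondecreasing in $y$".

**Entropy regularization.** Let $\mu$ be the uniform distribution on $\mathcal A$, and let $\alpha\in(0,H]$. The cost and the regularized cost of a policy are

$$J^\pi(s_1)=\mathbb E_\pi\sum_h c_h(s_h,a_h),\qquad V^\pi(s_1)=J^\pi(s_1)+\alpha\,\mathbb E_\pi\sum_h\mathrm{KL}(\pi_h(\cdot\mid s_h)\,\|\,\mu).$$

Their infima over all policies are $J^\star$ and $V^\star$. The two regrets are

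$$\mathrm{Reg}(T)=\sum_t(J^{\pi^{(t)}}-J^\star)(s_1^{(t)}),\qquad \mathrm{Reg}_\alpha(T)=\sum_t(V^{\pi^{(t)}}-V^\star)(s_1^{(t)}).$$

For $g:\mathcal A\to\mathbb R$, the soft minimum and the Boltzmann actor are

$$\mathsf Sg=-\alpha\log\int e^{-g/\alpha}d\mu,\qquad d\pi^g=e^{(\mathsf Sg-g)/\alpha}d\mu.$$

Both act on functions of $(s,a)$ state by state. The Gibbs identity

$$\mathbb E_\pi g+\alpha\mathrm{KL}(\pi\|\mu)=\mathsf Sg+\alpha\mathrm{KL}(\pi\|\pi^g)\tag{2}$$

shows that $V^\star=V_1^{\mathsf S}$, where $V_{H+1}^{\mathsf S}=0$ and $V_h^{\mathsf S}=\mathsf S(c_h+P_hV^{\mathsf S}_{h+1})$.

**Critics.** A critic is a tuple $f=(f_1,\dots,f_H)$ of functions of $(s,a)$. With $\mathsf Sf_{H+1}:=0$, its Bellman residual is

$$\delta_h=f_h-c_h-P_h\mathsf Sf_{h+1}.$$

Its on-policy error from a given initial state is $\mathcal E(f)=\mathbb E_{\pi^f}\sum_h\delta_h(s_h,a_h)^2$.

## 3 Boltzmann actors – The exact case

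### 3.1 Challenges and the main inequality

The usual analysis controls $\delta_h$ along the optimal policy, through optimism or a change of measure. Neither is available here.

For example, let $H=1$, $\mathcal A=[-1,1]$ and $c(a)=(1-a)/4$. The critic $f(a)=(1+|a|)/4$ puts a false wall in front of the good actions, and $\pi^f$ gives $[1/2,1]$ probability $e^{-\Theta(1/\alpha)}$. Yet $\mathcal E(f)$ is of order $\alpha^2$, because the policy does visit the foot of the wall.

Applying such an observation at each step loses a factor per step, which is exponential in $H$. We instead handle all steps at once.

**Theorem 1 (On-Policy Error Certifies Global Optimality).** In a convex control problem, every convex critic with values in $[0,H]$ satisfies

$$V^{\pi^f}(s_1)-V^\star(s_1)\le\frac{44H}{\alpha^2}\,\mathbb E_{\pi^f}\Big(\sum_h|\delta_h|\Big)^2\le\frac{44H^2}{\alpha^2}\,\mathcal E(f).$$

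*Proof sketch.* For $\theta\ge0$, run the true Bellman recursion, but do not let it fall more than $\theta$ below the critic:

$$W_h^\theta=\max\{c_h+P_hU_{h+1}^\theta,\ f_h-\theta\},\qquad U_h^\theta=\mathsf SW_h^\theta,\qquad U^\theta_{H+1}=0.\tag{3}$$

Let $G(\theta)=\mathsf Sf_1(s_1)-U_1^\theta(s_1)$. Along a trajectory of $\pi^f$, let $X=\sum_h\delta_h$ and $Z=\sum_h|\delta_h|$. We use three facts.

1. At $\theta=H$ the floor is inactive, and $G(H)-\mathbb EX$ is the suboptimality of $\pi^f$.
2. For $\theta$ of order $\alpha$, unvisited regions offer too little to attract the soft minimum. Hence $G(\theta)=\mathbb EX\pm O(\mathbb EZ^2/\alpha)$.
3. Every operation in (3) preserves joint convexity in the state, the action and $\theta$. Hence $G$ is concave.

By the second fact, the slope of $G$ between $\alpha/4$ and $\alpha/2$ is $O(\mathbb EZ^2/\alpha^2)$. By the third, the slope cannot increase afterwards. Appendix A gives the full proof. ∎

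### 3.2 Regret bound for Boltzmann exploration

**Algorithm 1.** In episode $t$, compute a convex critic $f^{(t)}$ from past data and play $\pi^{f^{(t)}}$.

Theorem 1 reduces regret to online estimation, in the manner of Foster and Rakhlin (2020) and Foster et al. (2021). We consider two standard estimators.

*Mixture critic.* We are given finite classes $\mathcal C_h\ni c_h$ and $\mathcal P_h\ni P_h$ whose members satisfy Definition 1. Write $|\mathcal M|=\prod_h|\mathcal C_h||\mathcal P_h|\ge2$. Using the past data at step $h$:

- Weight each $c'\in\mathcal C_h$ by $\exp(-\frac14\sum(c'(s_h,a_h)-\ell_h)^2)$, and each $P'\in\mathcal P_h$ by its likelihood.
- Let $\hat c_h$ and $\hat P_h$ be the weighted averages.
- Set $f_h=\hat c_h+\hat P_h\mathsf Sf_{h+1}$.

*Least-squares critic.* We are given a finite class $\mathcal F=\prod_h\mathcal F_h$ of convex critics with values in $[0,H]$. It is complete, meaning that $c_h+P_h\mathsf Sf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$. For $h=H,\dots,1$, fit $f_h\in\mathcal F_h$ to the targets $\ell_h+\mathsf Sf_{h+1}(s_{h+1})$ by least squares on all past data. Let $d_E\ge1$ bound the eluder dimension of the residuals, defined in Appendix B.

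**Theorem 2 (Regret Bound for Algorithm 1).**

(a) With the mixture critic, for every $T$,
$$\mathbb E\,\mathrm{Reg}_\alpha(T)\le 792\,H^4\log|\mathcal M|/\alpha^2.$$

(b) With the least-squares critic,
$$\mathbb E\,\mathrm{Reg}_\alpha(T)=\widetilde O\big(H^5d_E\log(2|\mathcal F|)/\alpha^2\big).$$

(c) With the mixture critic and $\alpha=H\min\{1,(\log|\mathcal M|/(dT))^{1/3}\}$,
$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O\big(H^2(dT)^{2/3}\log^{1/3}|\mathcal M|\big).$$

The proof is in Appendix B.

**Quality of the regret bound.** No smoothness, curvature or controllability is assumed. Part (a) is nearly optimal by Theorem 4.

The exponent $2/3$ in part (c) cannot be improved by this reduction at a fixed temperature. In the example of Section 3.1, each episode has regret $1/4$ and $\mathcal E(f)\le4\alpha^2$. A critic with total error at most $1$ can therefore cause regret $\Omega(\min\{T,\alpha^{-2}\})$ for small $\alpha$. The exact critic causes regret $\Omega(\alpha T)$.

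**Comparison with prior work.** Parts (a) and (c) do not follow from eluder-based bounds for optimistic algorithms. The convex costs $(\langle v,a\rangle-1/2)_+$ on the unit ball, with unit vectors $v$, already have eluder dimension $e^{\Omega(d)}$.

Dong et al. (2021) also replace the eluder dimension by the complexity of online estimation. Their RL guarantee is convergence to a local optimum under smoothness assumptions. Plevrakis and Hazan (2020) obtain $\sqrt T$ regret for unknown linear systems with convex costs, but against linear policies.

For $H=1$, convex bandit methods (Lattimore, 2020; Foster et al., 2021; Bakhtiari et al., 2026) give unregularized regret $\sqrt T$, which is better than part (c). For general $H$, we know of no earlier algorithm with sublinear regret against all policies that is polynomial in $d$, $H$ and $\log|\mathcal M|$.

## 4 Gaussian actors – The parametric case

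### 4.1 Challenges and algorithm design

Soft actor-critic minimizes the left side of (2) over Gaussians only. This raises two difficulties. A Gaussian leaves $\mathcal A$, and the soft minimum no longer has a closed form. We handle the first by projecting the sample and penalizing the overshoot. We handle the second by proving that the actor's objective grows quadratically in Hellinger distance.

By John's theorem, we may assume $\mathbb B\subset\mathcal A\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball. For $\alpha\le1/2$, set

$$\epsilon=\alpha^3/H,\qquad M=8H^2/\epsilon^3,\qquad K=4d^2M/\alpha,\qquad\Lambda=2\log(4(d+1)K).$$

Thus $\Lambda=O(\log(dH/\alpha))$. Let $\Pi$ be the Euclidean projection onto $\mathcal A'=(1-\epsilon)\mathcal A$. For convex $g$ and $\zeta\sim N(0,I)$, define

$$\bar g(z)=\min_{a\in\mathcal A'}\Big\{g(a)+\frac M2|z-a|^2\Big\},\qquad \mathsf S^{G}g=\min_{m,\ L\succ0}\Big\{\mathbb E\,\bar g(m+L\zeta)-\alpha\log\det\frac L{2d}\Big\}.\tag{4}$$

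**Algorithm 2.** Run Algorithm 1 with $\mathsf S^G$ in place of $\mathsf S$. The actor $\pi^g$ now plays $\Pi(m+L\zeta)$, where $(m,L)$ attains the minimum in (4).

### 4.2 Regret bound for the Gaussian actor

In this section, $\delta_h$ and $\mathcal E(f)$ refer to $\mathsf S^G$ and the Gaussian actor.

**Theorem 3 (Regret Bound for Algorithm 2).** Suppose $\alpha d\Lambda\le1$. In a convex control problem, every convex critic with values in $[0,2H]$ satisfies

$$J^{\pi^f}(s_1)-J^\star(s_1)=O\Big(\alpha dH\Lambda+\frac{d^2H^2\Lambda^4}{\alpha^2}\,\mathcal E(f)\Big).$$

With the mixture critic and a tuned $\alpha$,
$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O\big(H^2d^{4/3}T^{2/3}\log^{1/3}|\mathcal M|\big).$$

*Proof sketch.* The objective in (4) is convex in $(m,L)$ (Challis and Barber, 2013), so $G$ is again concave. At the optimum, the mean Hessian of $\bar g$ is $\alpha$ times the inverse covariance (Opper and Archambeau, 2009). This curvature persists under small shifts, a phenomenon also used for convex bandits (Lattimore and György, 2023). The Gaussian actor therefore obeys the same one-step inequalities as a Boltzmann actor at temperature $\Theta(\alpha/(d\Lambda^2))$. Appendix C gives the full proof. ∎

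## 5 Lower bounds

In the worst case over the dimension, deliberate exploration cannot improve the rate $1/\alpha^2$.

**Theorem 4 (Minimax Lower Bound).** Let $\alpha\le1/64$, $N\ge\alpha^{-2}$ and $T\ge1$. There is a class of at most $N$ convex control problems with $H=1$ and $d=\lfloor1/(4\alpha^2)\rfloor$ such that every algorithm has, on one of them,

$$\mathbb E\,\mathrm{Reg}_\alpha(T)=\Omega\Big(\min\Big\{\alpha T,\ \frac{\log N}{\alpha^2\log(1/\alpha)}\Big\}\Big).$$

The construction has $d$ walls, at most one of which is false. Testing a wall costs constant regret.

A version of the standard tree example shows that Definition 1 cannot be relaxed to hold in $y$ and $a$ separately.

**Proposition 5 (Joint Convexity Is Needed).** Let $H\ge5$ and $\alpha\le1/(4H\log(4H))$. There are $2^{H-1}$ problems with $d=1$, affine costs, and known dynamics that are affine in $y$ and in $a$ separately, with the following property. For every algorithm and every $T\le2^{H-5}$, both expected regrets are at least $T/4$ on one of them.

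Both results are proved in Appendix D.

## 6 Conclusions and future work

In convex control, a convex critic that fits its own policy's data is globally near-optimal. This makes Boltzmann exploration nearly minimax optimal for the regularized objective. It also gives polynomial guarantees for the unregularized objective, with Boltzmann or Gaussian actors.

We do not determine the optimal dependence on $H$, or whether some algorithm has unregularized regret $\mathrm{poly}(d,H)\sqrt{T\log|\mathcal M|}$. Our model-free bound still uses the eluder dimension to control estimation. Finally, the results are statistical. Acting requires only log-concave sampling or convex optimization, but computing the critic can be expensive.

## A Proofs for Theorem 1

We prove a statement that covers both actors. Consider an operator $\mathsf S$ and an actor $g\mapsto\pi^g$, defined on convex functions $\mathcal A\to[0,4H]$. Suppose that the following hold for some $\tau>0$ and $\epsilon\ge0$.

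- **(S1)** $0\le\mathsf Sg\le\sup g+1$. If $g(s,a,\theta)$ is convex, then $(\mathsf Sg)(s,\theta)$ is convex.
- **(S2)** $\mathsf Sf-\mathsf Sg\ge\mathbb E_{\pi^f}(f-g)-\epsilon$.
- **(S3)** If $f-g\le\tau/2$ everywhere, then
$$\mathsf Sf-\mathsf Sg\le\tau\log\mathbb E_{\pi^f}\exp\big(\max\{f-g,-\tau/2\}/\tau\big)+\epsilon.$$

Define $V^{\mathsf S}$, $\delta_h$, $X$, $Z$, $G$ and the recursion (3) using this operator and actor.

**Lemma 1 (Floor Lemma).** Let $\max\{1,\tau/2\}\le B\le2H$. In a convex control problem, every convex critic with values in $[0,B]$ satisfies

$$\mathsf Sf_1(s_1)-V_1^{\mathsf S}(s_1)\le\mathbb EX+\frac{44B}{\tau^2}\mathbb EZ^2+\frac{8BH\epsilon}\tau.$$

*Proof.* By (S1), $0\le W_h^\theta\le B+2(H-h)\le4H$, so the recursion is well defined. Put $e_h=f_h-W_h^\theta$ and $v_h=\mathsf Sf_h-U_h^\theta$. Then $v_{H+1}=0$, $v_1(s_1)=G(\theta)$, and

$$e_h=\min\{\delta_h+P_hv_{h+1},\ \theta\}.\tag{5}$$

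Subscripts on $X$ and $Z$ restrict the range of summation.

**Step 1: concavity.** Suppose $U_{h+1}^\theta(s)$ is convex in $(s,\theta)$. By (1), $W_h^\theta$ is a maximum of two functions that are convex in $(s,a,\theta)$. By (S1), $U_h^\theta$ is convex in $(s,\theta)$. By induction, $G$ is concave.

At $\theta=B$ the floor is nonpositive, so $U_h^B=V_h^{\mathsf S}$. The left side of the lemma is therefore $G(B)$.

**Step 2: a lower bound.** For $\theta>0$, we claim that

$$v_h(s)\ge\mathbb E\big[X_{\ge h}-Z_{\ge h}^2/(4\theta)\mid s_h=s\big]-(H-h+1)\epsilon.$$

This holds at $H+1$. Assume it at $h+1$. Both terms in the minimum (5) are then at least

$$\mathbb E\big[X_{\ge h}-Z_{\ge h}^2/(4\theta)\mid s_h,a_h\big]-(H-h)\epsilon.$$

For the first term, use $Z_{\ge h+1}\le Z_{\ge h}$. For the second, use $X_{\ge h}\le Z_{\ge h}$ and $z-z^2/(4\theta)\le\theta$. Now (S2) proves the claim at $h$. In particular,

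$$G(\tau/4)\ge\mathbb EX-\mathbb EZ^2/\tau-H\epsilon.\tag{6}$$

**Step 3: an upper bound.** Let $\theta=\tau/2$. Define $Y=X$ if $Z\le\theta$, and $Y=2\theta$ otherwise. Let $\mathcal H_h$ be the history up to $s_h$. We claim that, on the event $\{Z_{<h}\le\theta\}$,

$$X_{<h}+v_h(s_h)\le\tau\log\mathbb E[e^{Y/\tau}\mid\mathcal H_h]+(H-h+1)\epsilon.\tag{7}$$

At $H+1$ this is an equality. Assume it at $h+1$. Fix a history with $Z_{<h}\le\theta$ and an action $a_h$, and write $\Gamma=\tau\log\mathbb E[e^{Y/\tau}\mid\mathcal H_h,a_h]$.

- Every continuation has $Y\ge X_{<h}-\theta$, so $X_{<h}-\theta\le\Gamma$.
- If $Z_{\le h}>\theta$, then $\Gamma=2\theta\ge X_{<h}+e_h$.
- If $Z_{\le h}\le\theta$, then (5), the induction hypothesis and Jensen's inequality give
$$X_{<h}+e_h\le X_{\le h}+P_hv_{h+1}\le\Gamma+(H-h)\epsilon.$$

Thus $X_{<h}+\max\{e_h,-\theta\}\le\Gamma+(H-h)\epsilon$. Since $e_h\le\tau/2$ everywhere, (S3) gives (7) at $h$.

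We have $Y\le\tau$, and $e^u\le1+u+u^2$ for $u\le1$. So (7) at $h=1$ gives $G(\tau/2)\le\mathbb E[Y+Y^2/\tau]+H\epsilon$.

If $Z\le\tau/2$, then $Y-X+Y^2/\tau\le Z^2/\tau$. Otherwise this quantity is at most $2\tau+Z\le10Z^2/\tau$. Hence

$$G(\tau/2)\le\mathbb EX+10\,\mathbb EZ^2/\tau+H\epsilon.\tag{8}$$

**Step 4: extrapolation.** By (6), (8) and concavity,

$$G(B)\le G(\tau/2)+\Big(B-\frac\tau2\Big)\Big(\frac{44\,\mathbb EZ^2}{\tau^2}+\frac{8H\epsilon}\tau\Big).$$

Substituting (8) proves the lemma. ∎

*Proof of Theorem 1.* Prékopa's theorem (1973) states that marginals of log-concave functions are log-concave. Applied to $e^{-g/\alpha}\mathbf 1_{\mathcal A}$, it gives the convexity in (S1). Also $\inf g\le\mathsf Sg\le\sup g$. The identity

$$\mathsf Sf-\mathsf Sg=\alpha\log\mathbb E_{\pi^f}e^{(f-g)/\alpha}$$

gives (S2) and (S3) with $\tau=\alpha$ and $\epsilon=0$.

By (2) and telescoping,

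$$V^{\pi^f}(s_1)=\mathbb E\sum_h(c_h+\mathsf Sf_h-f_h)=\mathsf Sf_1(s_1)-\mathbb EX.$$

Apply Lemma 1 with $B=H$, and then use $Z^2\le H\sum_h\delta_h^2$. ∎

## B Proofs for Theorem 2

The two estimation lemmas use standard arguments.

**Lemma 2 (Mixture Critic).** For either actor, the mixture critic is convex and $\mathbb E\sum_t\mathcal E(f^{(t)})\le18H^2\log|\mathcal M|$.

*Proof.* Averaging preserves convexity of costs and property (1), so the critic is convex by (S1). The functions $f_h$ and $\mathsf Sf_h$ take values in $[0,H]$ for the Boltzmann actor. For the Gaussian actor they take values in $[0,2H]$, by (11) below.

Fix $h$. For $c'\in\mathcal C_h$, let $g_t=(c'-c_h)(s_h^{(t)},a_h^{(t)})$, and let $\xi_t$ be the cost noise. The potential

$$\Psi_t=\sum_{c'}\exp\Big(-\frac14\sum_{i\le t}(g_i^2-2g_i\xi_i)\Big)$$

has $\Psi_0=|\mathcal C_h|$ and $\Psi_t\ge1$. Its terms are proportional to the algorithm's weights. Given the past and $(s_h^{(t)},a_h^{(t)})$, each term is multiplied by a factor with mean at most $e^{-g_t^2/8}\le1-g_t^2/9$.

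By Jensen's inequality, $\mathbb E\log(\Psi_t/\Psi_{t-1})\le-\frac19\mathbb E(\hat c_h-c_h)^2$. Summing gives $\sum_t\mathbb E(\hat c_h-c_h)^2\le9\log|\mathcal C_h|$.

The product of the predictive likelihoods of $\hat P_h$ is at least $1/|\mathcal P_h|$ times the true likelihood. Hence $\sum_t\mathbb E\,\mathrm{KL}(P_h\|\hat P_h)\le\log|\mathcal P_h|$.

Finally, $\delta_h=(\hat c_h-c_h)+(\hat P_h-P_h)\mathsf Sf_{h+1}$. Pinsker's inequality gives

$$\delta_h^2\le2(\hat c_h-c_h)^2+4H^2\,\mathrm{KL}(P_h\|\hat P_h).$$

Sum over $t$ and $h$. ∎

Let $\mathcal R_h$ be the set of step-$h$ residuals of critics in $\mathcal F$. Its eluder dimension is the length of the longest sequence $z_1,z_2,\dots$ of state-action pairs with the following property. For some $\omega\ge T^{-1/2}$, every $j$ admits $\phi\in\mathcal R_h$ with $\sum_{i<j}\phi(z_i)^2\le\omega^2<\phi(z_j)^2$.

We use the counting lemma of Russo and Van Roy (2013), in the form given by Jin et al. (2021). If $\phi_t\in\mathcal R_h$ and $\sum_{i<t}\phi_t(z_i)^2\le\beta$ for all $t$, then for every $\omega\ge T^{-1/2}$,

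$$\#\{t:|\phi_t(z_t)|>\omega\}\le(\beta/\omega^2+1)\,d_E.$$

**Lemma 3 (Least-Squares Critic).** $\mathbb E\sum_t\mathcal E(f^{(t)})=\widetilde O(H^3d_E\log(2|\mathcal F|))$.

*Proof.* Fix $h$ and $f\in\mathcal F$. Let $g_i$ be its residual at the $i$-th sample, and let $\xi_i$ be the centered regression target. Then $\xi_i$ is conditionally $2H$-sub-Gaussian, so

$$\exp\Big(\frac1{16H^2}\sum_{i<t}(2g_i\xi_i-g_i^2/2)\Big)$$

is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ it is at most $HT|\mathcal F|$ for all $t,h,f$.

By completeness, the fitted critic satisfies $\sum_{i<t}g_i^2\le2\sum_{i<t}g_i\xi_i$. On the event above, $\sum_{i<t}g_i^2\le\beta:=32H^2\log(HT|\mathcal F|)$.

Residuals are bounded by $H$. Integrating the counting lemma against $2\omega\,d\omega$ gives

$$\sum_t\delta_h^{(t)}(s_h^{(t)},a_h^{(t)})^2\le1+2\beta d_E\log(H\sqrt T)+H^2d_E.$$

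Sum over $h$. The failure event contributes at most $H^3$ to the expectation. ∎

*Proof of Theorem 2.* Parts (a) and (b) follow from Theorem 1 and Lemmas 2 and 3.

For (c), let $g:\mathcal A\to[0,H]$ be convex and let $a\in\mathcal A$. The set $(1-\alpha/H)a+(\alpha/H)\mathcal A$ has $\mu$-measure $(\alpha/H)^d$, and $g\le g(a)+\alpha$ on it. Hence $\mathsf Sg\le\inf g+\alpha d\log(eH/\alpha)$.

Backward induction gives $V^\star\le J^\star+\alpha dH\log(eH/\alpha)$. Since $J^\pi\le V^\pi$,

$$\mathrm{Reg}(T)\le\mathrm{Reg}_\alpha(T)+\alpha dHT\log(eH/\alpha).$$

Substitute the stated $\alpha$. If $dT<\log|\mathcal M|$, the trivial bound $HT$ suffices. ∎

## C Proofs for Theorem 3

Throughout, $f,g:\mathcal A\to[0,4H]$ are convex. We write $\mathcal J_g(\nu)$ for the objective in (4) at $\nu=N(m,L^2)$.

### C.1 Basic properties

Since $\mathcal A'+\epsilon\mathbb B\subset\mathcal A$, the function $g$ is $(4H/\epsilon)$-Lipschitz on $\mathcal A'$. For $a\in\mathcal A'$ we have $|z-a|^2\ge|z-\Pi z|^2+|a-\Pi z|^2$. Because $(4H/\epsilon)^2/(2M)=\epsilon$, it follows that

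$$0\le g(\Pi z)+\tfrac M2|z-\Pi z|^2-\bar g(z)\le\epsilon.\tag{9}$$

The function $\bar g$ is a Moreau envelope. It is convex, and its gradient is $M$-Lipschitz and equals $M(z-p(z))$ for some $p(z)\in\mathcal A'$. It also grows quadratically, so the minimum in (4) is attained.

At a minimizer $(m,L)$, put $F(\zeta)=\bar g(m+L\zeta)/\alpha$. The first-order conditions over all nondegenerate Gaussians, together with integration by parts, give

$$\mathbb E\nabla F=0,\qquad\mathbb E[\nabla F(\zeta)\zeta^\top]=\mathbb E\nabla^2F=I.\tag{10}$$

Let $u$ be a unit vector, $\sigma=|Lu|$ and $z=m+L\zeta$. By (10),

$$\alpha=\mathbb E[\langle u,\nabla\bar g(z)\rangle\langle u,z-m\rangle]\ge M(\sigma^2-d\sigma).$$

Hence $\|L\|\le2d$. The entropy term in (4) is therefore nonnegative at the minimizer, and $0\preceq\nabla^2F\preceq KI$ almost everywhere.

Compare with the Gaussian that has $L=\sqrt{\alpha/M}\,I$ and is centered at a minimizer of $g$ on $\mathcal A'$. This gives

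$$\min_{\mathcal A'}g\le\mathsf S^Gg\le\min_{\mathcal A'}g+\frac{\alpha d}2\log(eK)\le\min_{\mathcal A'}g+\frac{\alpha d\Lambda}4.\tag{11}$$

### C.2 Quadratic growth

**Lemma 4.** Let $\nu$ minimize $\mathcal J_g$, and let $\kappa=\alpha/(600d\Lambda^2)$. Every nondegenerate Gaussian $\nu'$ satisfies

$$\mathcal J_g(\nu')-\mathcal J_g(\nu)\ge\kappa D_H^2(\nu',\nu).$$

*Proof.* Choose affine coordinates in which $\nu=N(0,I)$ and $\nu'=N(b,(I+A)^2)$, with $A=\mathrm{diag}(\lambda_i)$ and $\lambda_i>-1$. Put

$$v=b+A\zeta,\qquad\phi(u)=\mathbb EF(\zeta+uv).$$

By (10), $\phi'(0)=\operatorname{tr}A$. The objective gap divided by $\alpha$ is therefore

$$\Delta=\int_0^1(1-u)\phi''(u)\,du+\sum_i\big(\lambda_i-\log(1+\lambda_i)\big),$$

where $\phi''(u)=\mathbb E[v^\top\nabla^2F(\zeta+uv)v]$. Both terms are nonnegative.

Let $r=\sqrt\Lambda\ge2$ and $\rho=\max\{|b|,\,5r\sqrt d\,\|A\|_F\}$. We first show that

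$$\rho\le1/(2r)\quad\Longrightarrow\quad\Delta\ge\rho^2/(75dr^2).\tag{12}$$

In this range, $\|A\|_F\le1/(40\sqrt d)$. If $\rho=5r\sqrt d\,\|A\|_F$, then (12) follows from $\lambda-\log(1+\lambda)\ge\lambda^2/3$ for $|\lambda|\le1/2$.

Otherwise $\rho=|b|$. Fix $u\in[0,1]$, change variables to $z=\zeta+uv$, and let

$$\Omega=\{z:\ \|z\|_\infty\le r,\ |\langle b,z\rangle|\le r|b|\}.$$

Then $\nu(\Omega^c)\le2(d+1)e^{-\Lambda/2}=1/(2K)$. On $\Omega$ we have $|\zeta_i|=|z_i-ub_i|/(1+u\lambda_i)\le5r/4$, and so $|A\zeta|\le|b|/(4\sqrt d)$.

On $\Omega$, the log-density of $z$ relative to $\nu$ is

$$u\langle z,v\rangle-\tfrac{u^2}2|v|^2-\log\det(I+uA)\ge-\Big(\frac12+\frac18\Big)-\frac1{20}-\frac1{40}>-\log3.$$

Also on $\Omega$, writing $\mathsf H=\nabla^2F(z)\succeq0$,

$$v^\top\mathsf Hv\ge\tfrac12b^\top\mathsf Hb-(A\zeta)^\top\mathsf H(A\zeta)\ge\tfrac12b^\top\mathsf Hb-\frac{|b|^2}{16d}\operatorname{tr}\mathsf H.$$

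By (10) and $\mathsf H\preceq KI$, we have $\mathbb E_\nu[\mathbf 1_\Omega\,b^\top\mathsf Hb]\ge|b|^2/2$ and $\mathbb E_\nu\operatorname{tr}\mathsf H=d$. Thus

$$\phi''(u)\ge\frac13\,\mathbb E_{z\sim\nu}[\mathbf 1_\Omega\,v^\top\mathsf Hv]\ge\frac13\Big(\frac14-\frac1{16}\Big)|b|^2=\frac{|b|^2}{16}.$$

So $\Delta\ge|b|^2/32$, which proves (12).

The gap $\Delta$ is convex in $(b,A)$ and minimal at zero, so it is nondecreasing along rays. For every $\rho$, we conclude that $\Delta\ge\min\{1,\rho^2\}/(300dr^4)$.

It remains to show $D_H^2\le2\min\{1,\rho^2\}$. We always have $D_H^2\le2$. If $\rho\le1$, then $|\lambda_i|\le1/2$, and

$$D_H^2\le\mathrm{KL}(\nu'\|\nu)\le\tfrac12|b|^2+\tfrac32\|A\|_F^2\le2\rho^2.\qquad∎$$

### C.3 Completing the proof

**Lemma 5.** The Gaussian actor satisfies (S1)–(S3), with $\tau=\kappa/4$ and the $\epsilon$ of Section 4.

*Proof.* The bounds in (S1) follow from (11). Convexity is preserved because both steps of (4) are partial minimizations of jointly convex functions.

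Let $\nu$ and $\nu'$ minimize $\mathcal J_f$ and $\mathcal J_g$. By (9), $\bar f-\bar g$ is within $\epsilon$ of $(f-g)\circ\Pi$. So $\mathsf S^Gg\le\mathcal J_g(\nu)$ gives (S2).

For (S3), let $w=\max\{f-g,-\tau/2\}\circ\Pi$. Lemma 4 gives

$$\mathsf S^Gf-\mathsf S^Gg\le\mathbb E_{\nu'}w-\kappa D_H^2(\nu',\nu)+\epsilon.\tag{13}$$

Put $w_0=\tau\log\mathbb E_\nu e^{w/\tau}$ and $q=(w-w_0)/\tau$. Then $|q|\le1$ and $\mathbb E_\nu e^q=1$. The densities satisfy $2\sqrt{\nu\nu'}\le(1-q/4)\nu'+\nu/(1-q/4)$. Integrating gives

$$4D_H^2\ge\mathbb E_{\nu'}q-\mathbb E_\nu\frac{4q}{4-q}.$$

For $|q|\le1$ we have $4q/(4-q)\le q+q^2/3\le e^q-1$, so the last expectation is nonpositive. Hence $\mathbb E_{\nu'}w\le w_0+\kappa D_H^2$. Substituting in (13) gives (S3). ∎

*Proof of Theorem 3.* By (9) and the sign of the entropy term, $\mathsf S^Gg\ge\mathbb E_{\pi^g}g-\epsilon$. Telescoping along $\pi^f$ gives

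$$J^{\pi^f}(s_1)\le\mathsf S^Gf_1(s_1)-\mathbb EX+H\epsilon.$$

For convex $g$ with values in $[0,2H]$, we have $\min_{\mathcal A'}g\le\inf_{\mathcal A}g+2H\epsilon$. By (11) and induction,

$$V_1^{\mathsf S^G}\le J^\star+H(\alpha d\Lambda/4+2H\epsilon).$$

Combine these with Lemmas 1 and 5, taking $B=2H$:

$$J^{\pi^f}(s_1)-J^\star(s_1)\le\frac{\alpha dH\Lambda}4+\frac{88H^2}{\tau^2}\mathcal E(f)+\frac{19H^2\epsilon}\tau.$$

The last term is $O(\alpha^2dH\Lambda^2)=O(\alpha dH\Lambda)$. This proves the first claim.

For the second, use Lemma 2 with $\alpha=H(d\log|\mathcal M|/T)^{1/3}$. If this value violates $\alpha\le1/2$ or $\alpha d\Lambda\le1$, the claim already follows from $\mathrm{Reg}(T)\le HT$. ∎

## D Proofs for the lower bounds

In both constructions, the cost noise is standard Gaussian.

### D.1 Proof of Theorem 4

**One context.** Let

$$\mathcal A=\Big\{a\in[-1,1]^d:\sum_j(a_j)_+\le1\Big\},\qquad c^0(a)=\sum_j(a_j)_+,\qquad c^i(a)=\sum_{j\ne i}(a_j)_+.$$

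These costs are convex with values in $[0,1]$. Let $\pi^i$ be the Boltzmann policy of $c^i$. By (2), playing $\pi$ under $c^i$ has regret $\alpha\mathrm{KL}(\pi\|\pi^i)$.

Let $q$ be the product law on $[-1,1]^d$ whose marginals have density proportional to $e^{-u_+/\alpha}$. Each normalizing constant is at least $1$, so $\mathbb E_qc^0\le d\alpha^2\le1/4$. Markov's inequality gives $q(c^0\le1/2)\ge1/2$ and $q(\mathcal A)\ge3/4$.

The policy $\pi^0$ is $q$ conditioned on $\mathcal A$. For $i\ge1$, the policy $\pi^i$ is obtained in the same way after making coordinate $i$ uniform.

Let $E_i=\{a_i\ge1/4\}$. The event $\{a_i\in[1/4,1/2],\ c^i\le1/2\}$ lies in $E_i\cap\mathcal A$, so $\pi^i(E_i)\ge1/16$. Any action belongs to at most four of the sets $E_i$.

**Information costs regret.** Using $e^x-1\le xe^x$ and $u^2\le u$ on $[0,1]$,

$$\mathbb E_qe^{(a_j)_+^2/(2\alpha)}-1\le\int_0^1\frac{u^2}{2\alpha}e^{-u/(2\alpha)}du\le8\alpha^2.$$

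Hence $\log\mathbb E_{\pi^0}\exp\big(\sum_j(a_j)_+^2/(2\alpha)\big)\le\log(4/3)+2\le5/2$. By the Donsker–Varadhan inequality, every $\pi$ satisfies

$$\mathbb E_\pi\sum_j(a_j)_+^2\le2\alpha\,\mathrm{KL}(\pi\|\pi^0)+5\alpha.\tag{14}$$

Run any algorithm for $n\le n_0:=\lfloor10^{-4}d/\alpha\rfloor$ episodes. Here $d\ge1024$, $n_0\ge1$ and $n_0=\Theta(\alpha^{-3})$. Let $\mathbb P^i$ be the law of the interaction under $c^i$, and let $R^i$ be the expected regret.

Suppose $R^0\le\alpha n$. The chain rule and (14) give

$$\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P^0\|\mathbb P^i)\le\frac{2R^0+5\alpha n}{2d}\le3.5\cdot10^{-4}.$$

Let $p_i=\frac1n\sum_t\pi^{(t)}(E_i)$. By Pinsker's and Jensen's inequalities,

$$\frac1d\sum_{i=1}^d\mathbb E^ip_i\le\frac4d+\sqrt{1.75\cdot10^{-4}}\le\frac1{32}.$$

Pinsker's inequality also gives $\mathrm{KL}(\pi\|\pi^i)\ge2(1/16-\pi(E_i))_+^2$. By Jensen's inequality, $\frac1d\sum_{i\ge1}R^i\ge\alpha n/512$.

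Now put prior mass $1/2$ on $c^0$ and spread the rest uniformly over $c^1,\dots,c^d$. Whether or not $R^0\le\alpha n$, the Bayes regret is at least $\alpha n/1024$.

**Many contexts.** Take $k=\min\{T,\lfloor\log N/\log(d+1)\rfloor\}\ge1$ contexts, and draw their costs independently from this prior. The class has $(d+1)^k\le N$ members.

Present each context for $n=\min\{\lfloor T/k\rfloor,n_0\}$ consecutive episodes. Data from earlier contexts are independent of the current cost, so they act only as internal randomness. The total Bayes regret is at least $k\alpha n/1024$, which has the stated order. ∎

### D.2 Proof of Proposition 5

Let $\mathcal A=[0,1]$, $y_1=1$ and $y_{h+1}=(a_hy_h,(1-a_h)y_h)$. Then $y_H$ is a probability vector with $N=2^{H-1}$ entries. In problem $i$, the only nonzero cost is $c_H=1-y_{H,i}$.

Consider the policy that plays uniformly on an interval of length $1/(4H)$ at the correct end of $\mathcal A$ in each step. It has $y_{H,i}\ge3/4$, so

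$$J^\star\le V^\star\le1/4+\alpha H\log(4H)\le1/2.$$

Compare with the problem $c_H\equiv1$. Since $\sum_iy_{H,i}^2\le1$, the KL divergence from it to problem $i$ is at most $T/(2N)$ on average over $i$. By Pinsker's inequality, some $i$ has

$$\mathbb E^i\,\frac1T\sum_ty^{(t)}_{H,i}\le\frac1N+\sqrt{\frac T{4N}}\le\frac14.$$

On that problem, the learner's expected cost per episode is at least $3/4$. ∎
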